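# Approximating Vehicle Routing with Compatibility Constraints for a Fixed Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum makespan vehicle routing with compatibility constraints has approximation threshold $\Theta(\log n)$ for $n$ customers. The known lower bound turns the sets of a set cover instance into vehicles, so it says nothing about a fleet of constant size. We determine the threshold for $m$ vehicles up to a constant factor. We give a randomized $O(\log m)$-approximation algorithm for arbitrary symmetric metrics, with running time $2^{\mathrm{poly}(m)}$ times a polynomial in the input size. We also prove that, for every sufficiently large fixed $m$, a factor $\Omega(\log m)$ is unavoidable in polynomial time unless $\mathcal{NP}\subseteq\mathcal{BPP}$. The algorithm rests on a reduction from general metrics to graphs of treewidth $\mathrm{poly}(1/\epsilon)$. For each set of points, the reduction distorts the cost of connecting the set by a factor $O(\log(1/\epsilon))$, plus an expected additive error of $O(\epsilon)$ times the minimum spanning tree cost.

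**Keywords** vehicle routing, minimum makespan, parameterized approximation, treewidth

## 1 Introduction

In many routing applications a customer can be served by only some of the vehicles, for example because the visit requires particular skills or equipment. Yu, Nagarajan and Shen [19] studied this setting under the makespan objective and named it the vehicle routing problem with compatibility constraints (VRPCC). For $n$ customers they obtained a $(2\lceil\ln n\rceil+1)$-approximation algorithm and a lower bound of $(1-o(1))\ln n$.

Both results come from set cover, with vehicles in the role of sets. A fleet, however, is often very small compared with the number of customers, and set cover with a constant number of sets can be solved by enumeration. We therefore ask how well VRPCC can be approximated when the number $m$ of vehicles is fixed.

A ratio of $2m$ is immediate, since every vehicle can follow a doubled minimum spanning tree. If set cover were the only obstacle, one would expect an absolute constant. We show that the answer is $\Theta(\log m)$.

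### 1.1 Problem Definition and Notation

An instance has a node set $V$ consisting of a depot and $n$ customers. The distances $c(u,v)\ge 0$ are rational and symmetric, and they satisfy the triangle inequality. Each vehicle $k\in K=\{0,\dots,m-1\}$ has a set $V_k$ of compatible customers, and every customer belongs to some $V_k$.

A solution assigns each customer to a compatible vehicle and gives each vehicle a closed route through the depot and its customers. The *makespan* is the length of the longest route, and $\mathrm{OPT}$ is the minimum makespan. A randomized $\alpha$-approximation algorithm always returns a solution, and its expected makespan is at most $\alpha\cdot\mathrm{OPT}$.

We write $B(v,r)$ for the closed ball of radius $r$ around $v$, and $\mathrm{mst}(S)$ for the cost of a minimum spanning tree of $S\subseteq V$. Doubling and shortcutting show that
$$\mathrm{mst}(S)\le 2\,\mathrm{mst}(S')\quad\text{whenever } S\subseteq S'. \tag{1}$$
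For a connected graph $H$ on $V$ with edge costs $c$, let $\mathrm{st}_H(A)$ be the least cost of a tree in $H$ containing $A$. Contracting an edge set $Z$ of $H$ gives the graph $H/Z$. Finally, $(x)_+=\max\{x,0\}$. All constants hidden in $O(\cdot)$ are absolute.

### 1.2 Main Results

**Theorem 1.** *There are constants $\beta>0$ and $m_0$ such that, for every fixed $m\ge m_0$, VRPCC with $m$ vehicles has no randomized polynomial-time $(\beta\ln m)$-approximation algorithm, unless $\mathcal{NP}\subseteq\mathcal{BPP}$.*

**Theorem 2.** *VRPCC with $m\ge2$ vehicles has a randomized $O(\log m)$-approximation algorithm whose running time is $2^{m^{O(1)}}$ times a fixed polynomial in the input size.*

The logarithm in Theorem 1 has a geometric origin. In a graph of maximum degree three, $m$ colors suffice to keep regions of the same color at distance $\Omega(\log m)$. A constant fleet can therefore encode the labels of arbitrarily many variables. Section 2 gives the reduction.

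Theorem 2 follows by dynamic programming from a statement about metrics that does not involve vehicles.

**Theorem 3.** *There is a constant $C$ with the following property. Let $(V,c)$ be a finite metric, $W=\mathrm{mst}(V)$ and $0<\epsilon\le1/2$. In randomized time polynomial in the input size and $1/\epsilon$, one can compute a connected graph $H$ on $V$ and a set $Z$ of its edges such that:*

*(i) $H/Z$ has treewidth $(1/\epsilon)^{O(1)}$;*

*(ii) $\mathbb E\,c(Z)\le\epsilon W$;*

*(iii) $\mathbb E\big(\mathrm{st}_H(A)-C\ln(1/\epsilon)\,\mathrm{mst}(A)\big)_+\le\epsilon W$ for every $A\subseteq V$.*

Neither the treewidth nor the multiplicative loss depends on the number of points, the aspect ratio or the dimension. Property (iii) bounds a positive part rather than a mean, which lets us control all $m$ routes at once. Section 3 proves Theorems 2 and 3. The results are theoretical: we have not optimized the constants, and we report no experiments.

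### 1.3 Related Work

The closest work is [19], and our reduction uses its idea of rotating the vehicles over $m$ copies of an instance. Prasad, Choi and Sundaram [17] gave a 5-approximation algorithm when each customer accepts either all vehicles or those of a single type. Döring et al. [9] studied exact parameterized algorithms for other routing variants. For general compatibility sets we know of no earlier guarantee that is $o(m)$ and independent of $n$.

Such a guarantee cannot be proved against the linear program that chooses a distribution over routes of bounded length for each vehicle. To see this, take $m$ even, and take $m$ locations at distance $1$ from each other and $1/2$ from the depot. At each location place one customer for every set of $m/2$ vehicles, compatible with exactly that set. If each vehicle visits a random pair of locations, every customer is covered once in expectation by routes of length $2$. However, each location needs more than $m/2$ vehicles, so $\mathrm{OPT}>m/2$.

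A superpolynomial dependence on $m$ in Theorem 2 is also to be expected. Nelson [16] showed that set cover with $m$ sets has no polynomial-time $\mathrm{polylog}(m)$-approximation unless SAT has subexponential algorithms. The reduction of [19] preserves both $m$ and the optimal value.

Theorem 3 uses several known ideas.

- Contracting a cheap edge set of a light spanner to obtain small treewidth is Klein's framework [13].
- Removing dense regions, from small scales to large, comes from Bartal, Gottlieb and Krauthgamer [4], and was developed further in [3, 11]. Those papers assume bounded dimension.
- Carving balls with exponential radii follows Bartal [2]. Applied at every scale, such partitions give tree embeddings, whose worst-case distortion is $\Theta(\log n)$ [10].

Our main task is to make the removal of dense regions work in unbounded dimension, while charging each route for essentially one random partition.

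## 2 Hardness of Approximation for a Fixed Fleet

A *label cover* instance consists of a bipartite multigraph, an alphabet $\Sigma$, and a nonempty relation $R_e\subseteq\Sigma\times\Sigma$ for each edge $e=(u,v)$. A labeling satisfies $e$ if the labels of $u$ and $v$ form a pair in $R_e$.

**Theorem 4** ([1, 18]; for regularity see [15, Lemma 10]). *There is a constant $\gamma\ge1$ such that the following is $\mathcal{NP}$-hard for every fixed $0<\delta\le1/2$. Given a label cover instance on a regular graph with $|\Sigma|\le\delta^{-\gamma}$, distinguish the case in which some labeling satisfies all edges (YES) from the case in which every labeling satisfies at most a $\delta$ fraction (NO).*

A *list assignment* gives each vertex $u$ a set $\Lambda(u)\subseteq\Sigma$. Its *size* is $\sum_u|\Lambda(u)|$. It satisfies $e=(u,v)$ if $\Lambda(u)\times\Lambda(v)$ meets $R_e$. We need a gap that is linear in the degree, and we obtain it by adapting the subsampling argument of Lee and Manurangsi [15] to lists.

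**Lemma 5.** *Let $\eta=1/(320\gamma)$, and let $D$ be a sufficiently large fixed integer. An $N$-vertex instance from Theorem 4 with $\delta=D^{-3}$ can be converted, in randomized polynomial time, into an instance with the same vertices and alphabet and with maximum degree at most $80D$. In the YES case, some labeling satisfies all edges of the new instance. In the NO case, with probability at least $4/5$, every list assignment satisfying all of them has size greater than $\eta DN$.*

*Proof.* Sample $DN$ edges independently and uniformly. Delete every sample that shares an endpoint with at least $80D$ other samples. The degree bound and the YES case are clear.

By regularity, a sample shares an endpoint with at most $4D$ others in expectation, so it is deleted with probability at most $1/20$. Hence at least $DN/2$ samples remain with probability at least $9/10$.

Consider the NO case. Call a list assignment *small* if its size is at most $\eta DN$ and each list has at most $D$ labels. Choosing a random label from each list shows that a small assignment satisfies at most a fraction $D^2\delta=1/D$ of the original edges. It therefore satisfies $DN/4$ or more samples with probability at most $2^{DN}D^{-DN/4}$.

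Choosing first the list sizes and then the labels, we see that the number of small assignments is at most
$$2^{N+\eta DN}|\Sigma|^{\eta DN}\le 2^{DN}D^{DN/8}.$$
Thus, except with probability $(4D^{-1/8})^{DN}\le1/10$, every small assignment satisfies fewer than $DN/4$ samples.

Assume that both good events occur, and take any list assignment of size at most $\eta DN$. At most $\eta N$ vertices have more than $D$ labels. They are incident to at most $80\eta DN\le DN/4$ remaining edges. Emptying their lists leaves a small assignment. So the given assignment satisfies fewer than $DN/2$ remaining edges, and hence not all of them. □

*Proof of Theorem 1.* Let $D$ be the largest integer with $4^{80D}D^{3\gamma}\le m$, and put $\Delta=80D$. Then $D=\Theta(\log m)$. We start from an instance produced by Lemma 5.

*The metric.* Build a graph $\Gamma$ with unit edge lengths as follows. Each vertex $u$ gets a path with $\Delta$ nodes. Each edge $e=(u,v)$ gets a new node $p_e$, its *port*, which is joined to one node on the path of $u$ and one node on the path of $v$. We join each path node to at most one port, so $\Gamma$ has maximum degree three.

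The *territory* $T_u$ is the path of $u$ together with its adjacent ports. It is a tree with at most $2\Delta$ nodes, and each node lies in at most two territories. At most $2\Delta\cdot2^{\Delta+1}\cdot2<4^\Delta$ territories are at distance less than $\Delta$ from $T_u$. Greedy coloring therefore gives each $u$ one of $4^\Delta$ colors, $\chi(u)$, such that distinct territories of the same color are at distance at least $\Delta$.

Take $m$ disjoint copies of $\Gamma$, indexed by $j\in K$, and an isolated depot. Let $c$ be the shortest-path distance truncated at $\Delta$.

*The customers.* Fix an injection $\iota$ from (color, label) pairs into $K$, which exists by the choice of $D$. In copy $j$, we say that vehicle $(\iota(\chi(u),a)+j)\bmod m$ *represents* $(u,a)$.

For an edge $e=(u,v)$, each pair $(a,b)\in R_e$ determines two vehicles in copy $j$, namely the representatives of $(u,a)$ and $(v,b)$. For every way of selecting one of these two vehicles for each pair in $R_e$, place a customer at $p_e$ in copy $j$ that is compatible with exactly the selected vehicles. Each port receives at most $2^{|\Sigma|^2}$ customers, which is a constant.

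A set of vehicles can serve all customers at this port if and only if it contains both vehicles of some pair in $R_e$. Indeed, if it does, then every customer there accepts one of those two. If it does not, then selecting a missing vehicle for each pair defines a customer that it cannot serve.

*The YES case.* Let $(a_u)$ be a satisfying labeling. In each copy, send the representative of $(u,a_u)$ through all ports of $T_u$. This serves all customers. Such a trip from the depot and back costs at most $2\Delta+4\Delta$. For each vehicle and each $u$, exactly one copy requires a trip. Hence $\mathrm{OPT}\le6\Delta N$.

*The NO case.* Assume the conclusion of Lemma 5, and consider any solution. Let $\Lambda_j(u)$ consist of the labels $a$ such that, in copy $j$, the representative of $(u,a)$ serves a customer in $T_u$. Each $\Lambda_j$ satisfies all edges. So there are more than $m\eta DN$ triples $(j,u,a)$ with $a\in\Lambda_j(u)$, and one vehicle is the representative for more than $\eta DN$ of them.

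For this vehicle, $j$ determines both $\chi(u)$ and $a$. Any two of its triples therefore refer to different copies, or to distinct territories of the same color. Its route visits more than $\eta DN$ points that are at distance $\Delta$ from each other and from the depot. Hence $\mathrm{OPT}>\eta D\Delta N$.

In the YES case, an $(\eta D/24)$-approximation algorithm returns makespan at most $\eta D\Delta N$ with probability at least $3/4$. In the NO case it does so with probability at most $1/5$. Such an algorithm would give $\mathcal{NP}\subseteq\mathcal{BPP}$, and $\eta D/24=\Omega(\log m)$. □

The zero distances between customers at one port are inessential. Adding $1/(n+1)$ to all distances between distinct nodes changes the makespan by at most $1$.

## 3 An $O(\log m)$-Approximation Algorithm

Call a point set $U$ *$s$-sparse* if $\mathrm{mst}(S)\le s\cdot\mathrm{diam}(S)$ for all $S\subseteq U$. We first decompose the metric into sparse blocks that are glued together at single points. We then reduce the treewidth of each block, and finally apply dynamic programming.

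Nodes at distance zero are treated as one point. We may assume that there are at least two points and that the least distance is $1$. Put $W=\mathrm{mst}(V)$.

### 3.1 Decomposition into Sparse Blocks

Let $q\ge q_0$ be an integer, where $q_0$ is a sufficiently large absolute constant. Define
$$L=2\ln q,\qquad \rho_i=2^{i-4},\qquad I=\min\{i\ge0:\rho_i>W/q^6\}.$$
Algorithm 1 runs in phases, and phase $i$ has *scale* $\rho_i$. Whenever it finds a dense ball, it declares the center a *hub*, cuts the ball into small random pieces, and attaches each piece to the hub. Of the points removed in this way, only the hubs return in the next phase.

```
Algorithm 1: Decomposition into Sparse Blocks
   input : a metric (V,c) and a parameter q
   output: a sequence of subsets of V, called blocks
 1 U_0 ← V
 2 for i = 0, ..., I−1 do
 3     ρ ← ρ_i,  Y ← U_i,  N_i ← ∅
 4     while some h ∈ Y has mst(Y ∩ B(h,16ρ)) > qρ do
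 5         add h to N_i
 6         while there is a point v ∈ Y ∩ B(h,16ρ) do
 7             R ← ρ(1 + ω/L), for a fresh exponential variable ω of mean 1
 8             P ← Y ∩ B(v, min{R, 2ρ})
 9             output the block P ∪ {h}, and set Y ← Y \ P
10     U_{i+1} ← Y ∪ N_i
11 output the block U_I
```

The points of $Y$ are *active*, and one execution of lines 7–9 is a *carving*. There are $O(\log(2W))$ phases, each with at most $|V|$ carvings. We analyze exact exponential variables. A carving has at most $|V|$ possible outcomes, so it can be simulated in polynomial time with exponentially small error. This has a negligible effect on Theorem 3, whose random costs never exceed $|V|^2W$.

Let $G$ be the union of the complete graphs on the blocks, with edge costs $c$. Let $\Phi_{\rm hub}=\sum_i\rho_i|N_i|$, and let $\Phi_{\rm carve}$ be the sum of the scales of all carvings. A point chosen as a hub in several phases is treated as a separate hub in each.

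**Lemma 6.** *The following hold in every execution.*

*(a) For $0\le i\le I$, every $S\subseteq U_i$ with $\mathrm{diam}(S)\le8\rho_i$ has $\mathrm{mst}(S)\le q\rho_i$.*

*(b) Every block is $q^6$-sparse.*

*(c) The blocks cover $V$. Each block other than the last meets the union of the later blocks exactly in its hub. Consequently, $\mathrm{st}_G(V)$ is the sum of the $\mathrm{mst}$ values of the blocks.*

*(d) $\Phi_{\rm hub}\le2\,\mathrm{st}_G(V)/q$ and $\Phi_{\rm carve}\le3\,\mathrm{st}_G(V)$.*

*Proof.* (a) For $i=0$ the set has at most one point. After a hub of phase $i$ has been processed, no active point lies within $16\rho_i$ of it. So each hub is farther than $16\rho_i$ from every other point of $U_{i+1}$. A nonempty set $S\subseteq U_{i+1}$ of diameter at most $8\rho_{i+1}=16\rho_i$ is therefore a single hub, or is contained in $Y\cap B(x,16\rho_i)$ for the final $Y$ and some $x\in Y$. Line 4 and (1) give $\mathrm{mst}(S)\le2q\rho_i=q\rho_{i+1}$.

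(b) Suppose that $S\subseteq U_i$ and $0<\mathrm{diam}(S)\le8\rho_i$. Take the least $j$ with $\mathrm{diam}(S)\le8\rho_j$. Then $1\le j\le i$ and $S\subseteq U_j$, so (a) gives $\mathrm{mst}(S)\le q\,\mathrm{diam}(S)/4$. This applies to all subsets of a carved set $P$, and adding the hub increases the sparsity parameter by at most one. It also applies to the subsets of $U_I$ of diameter at most $8\rho_I$. Any other $S\subseteq U_I$ has $\mathrm{mst}(S)\le2W<2q^6\rho_I<q^6\mathrm{diam}(S)$.

(c) Every point of $U_i$ is carved in some phase $j\ge i$ or belongs to $U_I$. In particular, the blocks cover $V$, and each hub occurs in a later block. The points of $P\setminus\{h\}$ never occur again. Thus $G$ is built by repeatedly gluing a complete graph at a single vertex, which gives the last claim.

(d) The blocks of a hub $h$ of scale $\rho$ all contain $h$, and their union contains the set tested in line 4. By (1), their $\mathrm{mst}$ values sum to at least $q\rho/2$. This proves the first bound.

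The centers $v$ of these blocks are more than $\rho$ apart, so all but at most one are farther than $\rho/2$ from $h$. The block of each such center has $\mathrm{mst}$ value at least $\rho/2$. Hence $\Phi_{\rm carve}\le\Phi_{\rm hub}+2\,\mathrm{st}_G(V)\le3\,\mathrm{st}_G(V)$. □

### 3.2 Connecting a Set Through the Blocks

The next lemma is the main step. When a carving cuts an edge, we reroute the edge through the hub. The detour may itself be cut later, and a loss of $L$ at each generation would be too large. We avoid this by pooling all detours at one hub and charging their later cuts to that hub.

**Lemma 7.** *There is a constant $C_1$ such that $\mathbb E\,\mathrm{st}_G(V)\le2C_1LW$ and, for every $A\subseteq V$,*
$$\mathbb E\big(\mathrm{st}_G(A)-C_1L\,\mathrm{mst}(A)\big)_+\le q^{-1/3}W.$$

*Proof.* For $x\in V$, define its position $x^i\in U_i$ as follows. Put $x^0=x$. If a carving of phase $i$ removes $x^i$, let $x^{i+1}$ be the hub of that carving. Otherwise let $x^{i+1}=x^i$. A hub is removed by one of its own carvings, so $x^i=x$ whenever $x\in U_i$. Since $c(x^i,x^{i+1})\le18\rho_i$, the sequence $x^0,\dots,x^j$ is a walk in $G$ of length at most $18\rho_j$. To *lift $x$ to level $j$* means to buy this walk.

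**Step 1: the construction.** Fix $A$. Alongside Algorithm 1, and only for the analysis, we buy edges of $G$ and maintain a collection of point sets called *requests*. The invariant is that $A$ lies in one component of the hypergraph formed by the bought edges and the requests.

A request is either *dormant* or *awake*. An awake request consists of active points, and it is designated a *primary pair*, a *secondary pair* or a *group*. It is discarded once it has fewer than two points. The *length* of a pair is the distance between its points.

Initially the requests are the edges of a minimum spanning tree of $A$, all dormant. When a hub $h$ is chosen, we open a dormant request $X_h=\{h\}$, its *pool*.

We apply the following two rules at the start of each phase $j$, and once more with $j=I$ after the last phase.

- **(W1)** Take each dormant spanning tree edge $uw$ with $c(u,w)\le\rho_j$, or every remaining one if $j=I$. Lift $u$ and $w$ to level $j$, and replace the edge by the primary pair $\{u^j,w^j\}$.

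- **(W2)** Wake the pools of phase $i=j-10$, if that phase exists. If $j=I$, do this separately for every phase $i$ whose pools are still dormant. Put $M=N_i\cup\dots\cup N_{j-1}$. For each pool $X_h$ of phase $i$, lift all its members to level $j$, and let $X'=\{x^j:x\in X_h\}$. Replace the pool by:
  - the group $X'\setminus M$;
  - one secondary pair joining $h^j$ to a point of that group, if it is nonempty;
  - the secondary pairs $\{h^j,y\}$ for $y\in X'\cap M$.

  Over all pools of phase $i$, the pairs of the last kind form a graph on $M$. Keep only a spanning forest of this graph.

Note that a group consists of members of $X_h$ that have not moved, since a member that has moved is now at a point of $M$.

Now consider a carving with center $v$, hub $h$ and scale $\rho$. Let $Q=Y\cap B(v,3\rho)$, where $Y$ is the active set before the carving. By Lemma 6(a), every subset of $Q$ has $\mathrm{mst}$ value at most $q\rho$.

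Let $\mathcal S$ be the collection of primary pairs of length at most $\rho$ contained in $Q$. Let $\ell$ be their total length, and let $\nu$ be the number of them with exactly one point in $P$. We call the carving *patched* if
$$R\ge2\rho,\qquad\text{or}\qquad \ell>q^2\rho,\qquad\text{or}\qquad \nu>q^2 .$$
We apply two further rules, in order.

- **(C1)** If the carving is patched, delete all awake requests contained in $Q$. Buy a minimum spanning tree of $P$. Make the edges of a minimum spanning tree of $Q\setminus P$ into secondary pairs. Add $v$ to $X_h$, together with one point of $Q\setminus P$ if that set is nonempty.

- **(C2)** For every remaining awake request $X$ that meets $P$, buy a star spanning $X\cap P$. If $X\not\subseteq P$, we say that $X$ is *cut*, and we add one point of $X\cap P$ and one point of $X\setminus P$ to $X_h$. In either case, replace $X$ by $X\setminus P$.

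After the final application of (W1) and (W2), we buy a star spanning each remaining request, inside the block $U_I$. Every rule keeps the points of each old request connected. Hence the bought edges connect $A$.

Induction over time gives three bounds during each phase $j<I$.

1. Every awake pair has length at most $37\rho_j$.
2. A group arising from a pool of phase $i$ has diameter at most $110\rho_i\le\rho_j/8$.
3. Every pool $X_h$ of phase $j$ lies in $B(h,55\rho_j)$.

For the first, pairs created by (W1), (W2) and (C1) have length at most $\rho_j+36\rho_j$, $55\rho_{j-10}+36\rho_j$ and $6\rho_j$, respectively. The second follows from the third at phase $i\le j-10$. For the third, $P\subseteq B(h,18\rho_j)$, and every point added to the pool is within $37\rho_j$ of $P$.

**Step 2: a deterministic cost bound.** Let $\Phi_{\rm patch}$ be the sum of the scales of the patched carvings. Let $\Phi_{\rm cut}$ be the sum, over all carvings, of the scale times the number of requests cut.

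If (W1) treats $uw$ at level $j$, then $\rho_j<2c(u,w)$. So these lifts cost $O(\mathrm{mst}(A))$ in total, and the primary pairs have total length at most $73\,\mathrm{mst}(A)$.

For the pools of phase $i$, rule (W2) keeps at most $|N_i|+|M|$ pairs, each of length $O(\rho_i)$. The set $M$ involves at most ten phases, none earlier than $i$. Including the pairs from (C1), the secondary pairs therefore have total length
$$O(\Phi_{\rm hub})+q\,\Phi_{\rm patch}. \tag{2}$$

Each pair is bought at most once. The trees bought in (C1) cost at most $q\Phi_{\rm patch}$. A member of a pool of scale $\rho$ costs $O(\rho)$ to lift, and later contributes at most $110\rho$ to a star on its group. The sum of scale times size over all pools is at most $\Phi_{\rm hub}+2\Phi_{\rm patch}+2\Phi_{\rm cut}$. Altogether,
$$\mathrm{st}_G(A)=O\big(\mathrm{mst}(A)+\Phi_{\rm hub}+q\Phi_{\rm patch}+\Phi_{\rm cut}\big). \tag{3}$$

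**Step 3: one carving.** Condition on the history before $R$ is drawn. Let $X$ be an awake request of diameter $d\le\rho$. Say that $X$ is *split* if $R<2\rho$ and $X$ has points both inside and outside $P$. Say that it *vanishes* if it is deleted or discarded in this carving.

If $X$ meets $P$, then $X\subseteq Q$. So $X$ can be cut only if it is split and the carving is not patched. We claim that
$$\rho\Pr[X\text{ is split}]\le
\begin{cases}
L\,d\,\Pr[X\text{ vanishes}]&\text{for a pair},\\
q^{1/4}L\,d\,\Pr[X\text{ vanishes}]&\text{for a group}.
\end{cases}\tag{4}$$

Let $a$ be the distance from $v$ to $X$. If $a>2\rho$, then $X$ is never split. Otherwise $X\subseteq Q$, and a split requires $a\le R<a+d$. Put $z=Ld/\rho$. The law of $R$ gives $\Pr[R\ge a+d]\ge e^{-z}\Pr[R\ge a]$. Hence
$$\Pr[a\le R<a+d]\le\min\big\{z\Pr[R\ge a],\ ze^z\Pr[R\ge a+d]\big\}.$$
Whether or not the carving is patched, a pair vanishes if $R\ge a$, and a group vanishes if $R\ge a+d$. For a group we also have $e^z\le e^{L/8}=q^{1/4}$. This proves (4).

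Each request vanishes at most once. If a pair longer than the current scale is cut, it contributes less than its length to $\Phi_{\rm cut}$ and then disappears. Let $\Phi'$ be the contribution of secondary pairs and groups to $\Phi_{\rm cut}$. Summing (4) over the carvings and using (2), we obtain
$$\mathbb E\Phi'=O\big(Lq^{1/4}\,\mathbb E\Phi_{\rm hub}+Lq\,\mathbb E\Phi_{\rm patch}\big). \tag{5}$$

**Step 4: patches and primary pairs.** Put $\Psi=\mathbb E\,\mathrm{st}_G(V)$, which is finite. Then $W\le\Psi$ and $\mathrm{mst}(A)\le2\Psi$. Lemma 6(d) gives $\mathbb E\Phi_{\rm hub}\le2\Psi/q$ and $\mathbb E\Phi_{\rm carve}\le3\Psi$.

For the $t$-th carving, let $\mathbb E_t$ denote expectation conditioned on the preceding history. Let $\xi_t$ be $\rho$ times the number of split pairs in $\mathcal S$, and let $y_t$ be the total length of the pairs in $\mathcal S$ that vanish. By (4) and Step 2,
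$$\mathbb E_t\xi_t\le L\,\mathbb E_ty_t\qquad\text{and}\qquad\sum_ty_t\le73\,\mathrm{mst}(A).$$

If $\ell>q^2\rho$, then $y_t=\ell$. If $R<2\rho$, then $\xi_t=\rho\nu$. Therefore
$$\rho\,\mathbf 1[\text{patched}]\le\rho\,\mathbf 1[R\ge2\rho]+(y_t+\xi_t)/q^2 .$$
Since $\Pr[R\ge2\rho]=q^{-2}$, it follows that
$$\mathbb E\Phi_{\rm patch}\le q^{-2}\big(\mathbb E\Phi_{\rm carve}+73(L+1)\,\mathrm{mst}(A)\big)=O(L\Psi/q^2). \tag{6}$$

Let $\xi'_t=\xi_t$ if the carving is not patched, and let $\xi'_t=0$ otherwise. Counting the cuts of long primary pairs separately, we have
$$\Phi_{\rm cut}\le\Phi'+73\,\mathrm{mst}(A)+\sum_t\xi'_t. \tag{7}$$

Define $\zeta_t=\xi'_t-Ly_t\,\mathbf 1[\ell\le q^2\rho]$. The indicator is determined before $R$ is drawn, and $\zeta_t=0$ when it is zero. Hence $\mathbb E_t\zeta_t\le0$. The patching conditions also give $|\zeta_t|\le Lq^2\rho$. With $\Xi=\sum_t(\zeta_t-\mathbb E_t\zeta_t)$, we get
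$$\sum_t\xi'_t\le73L\,\mathrm{mst}(A)+|\Xi|. \tag{8}$$

The sum $\Xi$ has a bounded number of terms, which are martingale differences. Every carving has scale at most $W/q^6$. So
$$\mathbb E\,\Xi^2\le L^2q^4\cdot\frac{W}{q^6}\cdot\mathbb E\Phi_{\rm carve}\le\frac{3L^2\Psi^2}{q^2},$$
and thus $\mathbb E|\Xi|=O(L\Psi/q)$.

**Step 5: bounding $\Psi$.** By (3), (7) and (8), there is an absolute constant $C_1$ such that
$$\big(\mathrm{st}_G(A)-C_1L\,\mathrm{mst}(A)\big)_+=O\big(\Phi_{\rm hub}+q\Phi_{\rm patch}+\Phi'+|\Xi|\big).$$
Take expectations and use (5) and Step 4. For sufficiently large $q_0$ this gives
$$\mathbb E\big(\mathrm{st}_G(A)-C_1L\,\mathrm{mst}(A)\big)_+\le O(L^2q^{-3/4})\,\Psi\le q^{-1/2}\Psi. \tag{9}$$

Inequality (9) holds for every $A$. For $A=V$ it implies $\Psi\le C_1LW+\Psi/2$, so $\Psi\le2C_1LW$. Substituting this bound into (9) proves the lemma, because $2C_1Lq^{-1/2}\le q^{-1/3}$ for large $q$. □

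### 3.3 From Sparse Blocks to Bounded Treewidth

A *$t$-spanner* of a metric is a graph on its points whose shortest-path distances exceed the metric distances by a factor of at most $t$. We use two known facts.

- If every ball of a finite metric $U$ can be covered by $2^d$ balls of half the radius, where $d\ge1$, then a 2-spanner of cost $2^{O(d)}\mathrm{mst}(U)$ can be computed in polynomial time. This is [6, Theorem 1] with a fixed stretch parameter.
- Suppose that, for every vertex set $X$ of a graph, one can delete at most $k$ vertices so that each remaining component has at most $|X|/2$ vertices of $X$. Then the graph has treewidth $O(k)$ [7, Section 7.6].

The separator below uses the smallest-ball argument, as in [12]. A related treewidth bound for packed geometric graphs appears in [8].

**Lemma 8.** *Let $U$ be $s$-sparse with $s\ge2$, and let $0<\delta\le1$. In polynomial time one can find a 2-spanner $H$ of $U$ and a set $Z$ of its edges such that $c(Z)\le\delta\,\mathrm{mst}(U)$ and $H/Z$ has treewidth $(s/\delta)^{O(1)}$.*

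*Proof.* Assume that $|U|\ge2$, and take all balls within $U$. If $k$ points of a ball of radius $r$ are more than $r/2$ apart, then sparsity gives $(k-1)r/2\le2sr$. So every ball is covered by $4s+1$ balls of half the radius. Compute a 2-spanner $H$ of cost $\kappa\,\mathrm{mst}(U)$, where $1\le\kappa\le s^{O(1)}$. Put $\theta=24s\kappa/\delta$.

*The contracted edges.* Consider the balls whose radius is twice a positive distance in $U$. Call such a ball $B(v,r)$ *heavy* if
$$\sum_{e\in H:\ e\text{ has an end in }B(v,r)}\min\{c(e),r\}>\theta r .$$
Scan the heavy balls by nonincreasing radius, and select each one that is disjoint from those already selected. An edge has ends in at most two selected balls, so the selected radii sum to at most $2c(H)/\theta$.

For each selected ball $B(v,r)$, take a minimum spanning tree of $B(v,3r)$. Replace its edges by shortest paths in $H$, and add these paths to $Z$. This costs at most $12sr$, so
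$$c(Z)\le24s\,c(H)/\theta=\delta\,\mathrm{mst}(U).$$
Every heavy ball meets a selected ball of at least the same radius, and is contained in its threefold enlargement. Thus every heavy ball lies in one component of $(U,Z)$.

*The separators.* Put $\lambda=(4s+1)^2$. Let $X$ be a set of vertices of $H/Z$, represented by points in distinct components of $(U,Z)$. If $|X|\le4\lambda$, we delete $X$ itself. Otherwise we set $X'=X$ and repeat the following step while $|X'|>|X|/2$.

Let $B(v,r)$ be a ball of least radius containing at least $|X'|/(2\lambda)>1$ points of $X'$. Then $r$ is a positive distance in $U$. The ball $B(v,2r)$ is covered by $\lambda$ balls of radius $r/2$, so it contains fewer than $|X'|/2$ points of $X'$. It is not heavy, because it meets two components of $(U,Z)$.

For $t$ uniform in $[r,2r]$, an edge $e$ leaves $B(v,t)$ with probability at most $\min\{c(e),2r\}/r$, and only if it has an end in $B(v,2r)$. So for some $t$, at most $2\theta$ edges leave $B(v,t)$. Mark those edges, and remove $B(v,t)$ from $X'$.

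Each step removes more than $|X|/(4\lambda)$ points, so $O(\lambda\theta)$ edges are marked in total. The removed sets and the final $X'$ partition $X$ into parts of size at most $|X|/2$. Every path in $H$ between different parts uses a marked edge.

Now delete from $H/Z$ the images of the ends of the marked edges. Each remaining component expands to a connected subgraph of $H$ with no marked edge, so it contains at most $|X|/2$ vertices of $X$. The treewidth is therefore $O(\lambda\theta)=(s/\delta)^{O(1)}$. □

*Proof of Theorem 3.* Run Algorithm 1 with $q=\max\{q_0,\lceil(2/\epsilon)^3\rceil\}$, so that $L=O(\log(1/\epsilon))$. Apply Lemma 8 to each block with $s=q^6$ and $\delta=1/q$. Let $H$ be the union of the spanners and $Z$ the union of the contracted sets.

By Lemma 6(c), the graph $H/Z$ is obtained by gluing the contracted spanners one at a time, each at a single vertex. Its treewidth is the largest of theirs, which proves (i).

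Lemmas 6(c) and 7 give $\mathbb E\,c(Z)\le2C_1LW/q\le\epsilon W$, which is (ii).

Finally, $\mathrm{st}_H(A)\le2\,\mathrm{st}_G(A)$. So Lemma 7 gives
$$\mathbb E\big(\mathrm{st}_H(A)-2C_1L\,\mathrm{mst}(A)\big)_+\le2q^{-1/3}W\le\epsilon W,$$
which proves (iii). □

### 3.4 Computing the Routes

Suppose that the depot and the customers are placed at vertices of a connected graph with positive edge costs and at most $n+1$ vertices. A *tree cover* gives each vehicle a tree containing the depot, such that every customer lies on the tree of a compatible vehicle. Its *value* is the largest cost of a tree. Let $\tau$ be the least value. The next lemma uses approximate dynamic programming on a shallow decomposition, following Lampis [14].

**Lemma 9.** *If the graph has treewidth at most $w$, where $w\ge1$, then a tree cover of value at most $12\tau$ can be found in time $2^{O(mw^2+m\log m)}$ times a fixed polynomial in the input size.*

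*Proof.* The case $\tau=0$ is trivial. By trying powers of two, we may assume that we know $b$ with $\tau\le b<2\tau$. Raise every edge cost below $b/n$ to $b/n$. An optimal cover for the original costs now has value at most $2b$.

Compute a rooted binary tree decomposition of width $O(w)$ with $d=O(\log(n+1))$ levels [5, 7]. Add the depot to every bag. Keep a cheapest edge between any two adjacent vertices, and assign it to one bag containing both ends.

A *partial solution* at a bag gives each vehicle a subgraph of the vertices and assigned edges at or below that bag. We require that each subgraph contain the depot, that each of its components meet the bag, and that every customer at these vertices lie in the subgraph of a compatible vehicle.

The *signature* records, for each vehicle, which vertices of the bag it uses and how they are partitioned into components. There are $2^{O(mw^2)}$ signatures. Partial solutions at a bag are formed from partial solutions at its children and a choice of vertices and edges in the bag. These must agree on the use of shared vertices. Whether the combination is valid, and which signature it has, depends only on that choice and on the signatures at the children.

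Discard a partial solution if some vehicle has cost above $6b$. Divide $[b/n,6b]$ into intervals whose endpoints have ratio at most $1+1/d$, and treat $\{0\}$ as another interval. At each bag, keep one partial solution for each signature and each $m$-tuple of cost intervals that occurs.

By induction, a bag of height $t$, where leaves have height $1$, keeps a partial solution with the same signature as the restriction of the optimal cover. Each of its costs is at most $(1+1/d)^t$ times the corresponding cost in that restriction. Since $(1+1/d)^d<3$, the cutoff at $6b$ does not affect this induction. At the root we obtain connected subgraphs of cost at most $6b\le12\tau$, and we return their spanning trees.

There are $O(\log^2(n+1))$ intervals. The standard bound $(\log n)^{O(m)}\le m^{O(m)}n^{O(1)}$ gives the running time. □

```
Algorithm 2: Approximation Algorithm for a Fleet of m Vehicles
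   input : a VRPCC instance with m ≥ 2
   output: one route for each vehicle
 1 compute H and Z by Theorem 3 with ε = 1/m²
 2 compute a tree cover of H/Z by Lemma 9
 3 assign each customer to a compatible vehicle whose tree contains it
 4 expand each vertex of each tree into its component of (V,Z)
 5 double each resulting subgraph, and shortcut an Euler tour to a route
   through the depot and the assigned customers
```

*Proof of Theorem 2.* Algorithm 2 always returns a solution. Since $H/Z$ has treewidth $m^{O(1)}$, the running time is as claimed. After line 4, each vehicle has a connected subgraph of cost at most $12\tau+c(Z)$, where $\tau$ is the least value of a tree cover of $H/Z$. So the makespan is at most $24\tau+2c(Z)$.

Let $A_k$ be the set of points on route $k$ of an optimal solution, including the depot. Then $\mathrm{mst}(A_k)\le\mathrm{OPT}$. The union of the optimal routes connects $V$, so $W\le m\cdot\mathrm{OPT}$. Trees connecting the sets $A_k$ in $H$ give a tree cover of $H/Z$. Therefore
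$$\tau\le\max_{k\in K}\mathrm{st}_H(A_k)\le C\ln(m^2)\,\mathrm{OPT}+\sum_{k\in K}\big(\mathrm{st}_H(A_k)-C\ln(m^2)\,\mathrm{mst}(A_k)\big)_+ .$$
By Theorem 3, the last sum has expectation at most $m\epsilon W\le\mathrm{OPT}$, and $\mathbb E\,c(Z)\le\mathrm{OPT}/m$. The expected makespan is thus at most $(48C\ln m+25)\,\mathrm{OPT}$. □
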